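# Reducing Revenue to Welfare Maximization with Nearly Linearly Many Oracle Calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Daskalakis and Weinberg reduced multi-dimensional revenue maximization to polynomially many calls to an $\alpha$-approximation algorithm for welfare, valid for weights of either sign. We show that nearly linearly many calls suffice. Consider $n$ items and $m$ independent additive bidders with explicit priors, $N$ types in total, and bundle values in $[0,1]$. We obtain revenue $\alpha\,\mathrm{OPT}-\epsilon m$ by an $\epsilon$-Bayesian incentive compatible ($\epsilon$-BIC) mechanism with $\tilde O(N/\epsilon^2)$ calls. We obtain the same revenue by exactly BIC mechanisms with $\tilde O(N/\epsilon^4)$ calls, or with $\tilde O(N/\epsilon^2)\cdot\mathrm{poly}(m,n,1/\alpha)$ calls. Here $\tilde O$ hides a polynomial in $\log(N/\epsilon)$ and, for exact BIC, in the number of bits of precision. For uniform priors, $N$ can be replaced by the largest number of types of a single bidder. Conversely, $\Omega(N/\epsilon^2)$ calls are necessary once $N$ exceeds a constant times $\epsilon^{-2}\log(1/\epsilon)$, even for $\epsilon$-BIC, two bidders, $O(\log N)$ items and an exact oracle.

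## 1 Introduction

A seller has several items, and knows her bidders' values only through a prior. Which auction maximizes her expected revenue? For one item, Myerson [Mye81] showed that she should transform the bids and then maximize welfare. With many items she may also face combinatorial constraints. For instance, the allocation may have to be a matching, or a collection of disjoint paths. We record the permitted allocations in a set system $\mathcal F\subseteq 2^{[m]\times[n]}$ and study the following problem.

> **Multi-Dimensional Mechanism Design Problem (MDMDP).** Given independent, explicitly listed priors $\mathcal D_1,\dots,\mathcal D_m$ over additive valuations, find a Bayesian incentive compatible (BIC), individually rational (IR) mechanism that allocates within $\mathcal F$ and maximizes expected revenue. The optimal revenue is denoted $\mathrm{OPT}$.

Cai, Daskalakis and Weinberg [CDW13a] showed that black-box access to an $\alpha$-approximation algorithm $A$ for welfare yields an $\epsilon$-BIC mechanism with revenue $\alpha(\mathrm{OPT}-\epsilon)$. Cai, Oikonomou, Velegkas and Zhao [COVZ21] later made the mechanism exactly BIC. Both reductions call $A$ polynomially many times, and neither determines the polynomial. Each call solves an optimization problem over the whole market, so it is natural to ask how many calls are needed. Our reductions, like these, use $A$ in the following way.

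**Definition 1** ([CDW13a]). A *virtual implementation* of $A$ is given by maps $\varphi_i$ from the types of bidder $i$ to $\mathbb R^n$. On bids $(t_1,\dots,t_m)$ it outputs $A(\varphi_1(t_1),\dots,\varphi_m(t_m))$.

Let $N$ be the total number of bidder types, and $K$ the largest number of types of one bidder. The formal versions of our result are in Section 8.

**Informal Theorem 1.** *Suppose that $\emptyset\in\mathcal F$, that feasible bundles have values in $[0,1]$, and that $A$ is an $\alpha$-approximation for weights of either sign. Then revenue $\alpha\,\mathrm{OPT}-\epsilon m$ is achieved by polynomial-time IR mechanisms with each of the following guarantees.*

| Incentives | Calls to $A$, in the worst case |
|---|---|
| $\epsilon$-BIC | $\tilde O(N/\epsilon^2)$ |
| exactly BIC | $\tilde O(N/\epsilon^4)$ |
| exactly BIC | $\tilde O(N/\epsilon^2)\cdot\mathrm{poly}(m,n,1/\alpha)$ |

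*One may replace $N$ by $K$ if the priors are uniform, and by $K/\epsilon$ if $\mathcal F$ is downward closed. For $N$ at least a constant times $\epsilon^{-2}\log(1/\epsilon)$, every reduction needs $\Omega(N/\epsilon^2)$ calls, already with two bidders and $O(\log N)$ items.*

The notation $\tilde O$ hides a polynomial in $\log(N/\epsilon)$ and, in the last two rows, in the precision $b$ of the input (Section 2.1). The counts include all preprocessing. At a fixed precision the first two rows do not depend on the number of items. For uniform priors or downward-closed constraints they depend only polylogarithmically on the number of bidders.

The first row is optimal up to logarithmic factors. So is the third, when $m,n,1/\alpha$ and $b$ are polylogarithmic in $N$. For exact BIC in larger markets the exponent of $N$ is optimal, but we only place the exponent of $1/\epsilon$ between 2 and 4. As in [CDW13a, COVZ21], the revenue error is additive.

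**Beyond Additive Settings.** The first two mechanisms only evaluate types on outcomes, and only query $A$ on linear combinations of each bidder's types. They therefore apply to arbitrary valuations in $[0,1]$, given a null outcome and an $\alpha$-approximation for such signed combinations, which is the oracle of [CDW13b].

### 1.1 Approach and Techniques

An $\epsilon$-BIC mechanism comes from multiplicative weights, with one sampled allocation per type in each round. The main work lies in reaching exact BIC at nearly the same cost. A standard plan lets each bidder choose a *surrogate* type to bid for her in an approximately truthful auction. It faces two difficulties.

First, the bidder's value for a surrogate can only be estimated, and estimation errors destroy truthfulness. We use an estimator whose error has *the same distribution for every type*. Convexity then gives truthfulness in one line.

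Second, the surrogates must be distributed exactly as the prior, or else the estimates describe the wrong auction. We enforce this with a cascade of $O(\log(1/\epsilon))$ rounds. Each round serves half of the remaining probability mass, at prices that correct the errors of the earlier rounds. The distribution is preserved for *every* realization of the estimates on which the cascade does not abort. Hence all bidders can share the same calls to $A$.

The cascade aborts with exponentially small probability, and a strictly truthful side auction absorbs the resulting violation. For few bidders and items we instead cancel the error in a basis of bundles, which restores the rate $1/\epsilon^2$.

The lower bound hides a pointer behind each of $\Theta(N)$ types, encoded in coins of bias $\Theta(\epsilon)$. A good mechanism must learn whether anything points at the reported type. Yet a call to an exact optimizer reveals only a constant number of coins in expectation.

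### 1.2 Related Work

**1.2.1 Optimal Mechanism Design.** The reductions of [CDW12, CDW13a, CDW13b] use the ellipsoid method. Bhalgat, Gollapudi and Munagala [BGM13] used multiplicative weights instead, and observed that this method tolerates approximate oracles. Their mechanisms are $\epsilon$-BIC, and their running time is polynomial in $m$, $n$, $1/\epsilon$ and the inverse of the smallest type probability. Section 3 is their approach with more economical sampling.

**1.2.2 Exact Incentive Compatibility.** Surrogates come from reductions for welfare [HL10, HKM11, BH11], and were brought to revenue in [DW12]. Dughmi, Hartline, Kleinberg and Niazadeh [DHKN17] obtained exact BIC through logit choice and Bernoulli factories. The closest work to ours is [COVZ21], which extends these methods to revenue with $\mathrm{poly}(N,1/\epsilon)$ calls. In downward-closed settings it needs only samples from the priors, whereas we need the priors explicitly.

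Several of our tools are borrowed. Our estimator combines Huber's Gamma scheme [Hub17] with the exponentiation factory used in [DHKN17]. Our prices come from an ascending auction in the style of [KC82]. Mixing in a strictly truthful rule appears in [HL10], and our rule is the random price of [BDM64]. Barycentric spanners are from [AK04], and were used with approximation oracles in [KKL09].

**1.2.3 Query Lower Bounds.** Black-box reductions for welfare require superpolynomially many queries for succinctly described type spaces [GLT19] and for dominant strategies [BHL26]. There the oracle is an arbitrary allocation rule. We know of no earlier nontrivial bound for revenue with explicit types and an exact optimizer.

## 2 Preliminaries and notation

### 2.1 MDMDP

Bidder $i$ has a finite type set $T_i\subset\mathbb Q^n_{\ge0}$, and type $t$ has rational probability $f_i(t)>0$. Let $f_{\min}$ be the smallest such probability. For an allocation $O$, let $O_i\in\{0,1\}^n$ be bidder $i$'s bundle and $v_i(t,O)=t\cdot O_i$. We assume that $\emptyset\in\mathcal F$ and that $v_i(t,O)\le1$ for all $O\in\mathcal F$.

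On any rational input $(w_1,\dots,w_m)$, the possibly randomized algorithm $A$ outputs $O\in\mathcal F$ with
$$\mathbb E\sum_i w_i\cdot O_i\ \ge\ \alpha\max_{O'\in\mathcal F}\sum_i w_i\cdot O'_i .$$
The factor $\alpha$ is known, and $\epsilon\in(0,1/2]$. We assume $\alpha\ge\epsilon$, since otherwise selling nothing earns the promised revenue.

The *precision* is an integer $b\ge1$ such that $f_{\min}\ge2^{-b}$ and every nonzero difference $|v_i(t,O)-v_i(t',O)|$ with $O\in\mathcal F$ is at least $2^{-b}$. For example, it suffices that all item values and probabilities are multiples of $2^{-b}$. We write
$$H=\min\Big\{N,\ \frac{\ln(2N)}{f_{\min}}\Big\},\qquad L=b+\ln(N/\epsilon).$$

A mechanism is the whole randomized procedure from bids to outcomes, including preprocessing. Payments may be negative. A mechanism is $\eta$-BIC if no misreport gains more than $\eta$, and $\eta$-IR if truthful utility is at least $-\eta$. As in [DHKN17], utilities are averaged over the other bidders' types and all of the mechanism's coins. To *abort* is to implement $\emptyset$ and charge nothing. Two types of a bidder are *twins* if they have equal values for every $O\in\mathcal F$.

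The *reduced form* $\pi^X$ of an allocation rule $X$ lists the expected bundles $\pi_i^X(s)$ obtained by reporting $s$. Let $\pi^*$ and $p^*$ be the reduced form and interim prices of an optimal mechanism. Then $p^*\in[0,1]^N$. The upper bound follows from IR. For the lower bound, optimality forces some type of each bidder to have utility zero, and that type would profit from any negative price.

### 2.2 Sweeps

Let $X$ be a distribution over virtual implementations. A *sweep* of $X$ produces an allocation $O^{i,s}$ for each bidder $i$ and each $s\in T_i$. The allocation $O^{i,s}$ is distributed as $X(s,t_{-i})$ with $t_{-i}\sim\mathcal D_{-i}$. For each fixed $i$ these allocations are independent. No independence across bidders is required.

**Lemma 1.** *Any $S$ sweeps, of adaptively chosen rules, can be performed with $O(H(S+\ln(1/\eta)))$ calls, except with probability $\eta$.*

Our mechanisms abort when this budget is exceeded, so their bounds hold in the worst case. All omitted proofs are in the appendices.

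## 3 Approximately Maximizing Revenue using Sweeps

We need the learning step twice, so we state it for general linear constraints.

**Lemma 2.** *Let $C$ be an explicit polytope and $\mathrm{rev}:C\to[0,1]$ a linear function. Let $g_1,\dots,g_M$ be affine functions of $(u,\pi)$. Assume they are bounded in absolute value by $\Lambda\ge1$ whenever $u\in C$ and each $\pi_i(s)$ is a feasible bundle. Suppose some $u^*\in C$ satisfies $g_c(u^*,\alpha\pi^*)\le0$ for all $c$. For $\delta,\eta\in(0,1/2]$, using*
$$O\Big(\frac{\Lambda^2}{\delta^{2}}\log\frac{M}{\delta\eta}\,\log\frac1\delta\Big)$$
*sweeps we can find $u\in C$ and a uniform mixture $X$ of virtual implementations such that, except with probability $\eta$,*
$$\mathrm{rev}(u)\ge\mathrm{rev}(u^*)-\delta\qquad\text{and}\qquad g_c(u,\pi^X)\le\delta\ \text{ for all }c .$$

Let $u=p$ range over $[0,1]^N$, and let $\mathrm{rev}(p)=\frac1m\sum_{i,s}f_i(s)p_i(s)$. Let the $g_c$ be the violations of the at most $N^2$ BIC and IR constraints. These constraints are homogeneous, so $u^*=\alpha p^*$ qualifies, with $\Lambda=2$.

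**Corollary 3.** *With $O(\delta^{-2}\log(N/(\delta\eta))\log(1/\delta))$ sweeps we can find $X$ and $p\in[0,1]^N$ that, except with probability $\eta$, form a $\delta$-BIC, $\delta$-IR mechanism with revenue at least $\alpha\,\mathrm{OPT}-\delta m$.*

## 4 Surrogates from Noisy Estimates

We now turn the output $(X,p)$ of Corollary 3 into a mechanism whose incentive violation is exponentially small. All notation in this section refers to one bidder $i$, whose index we drop. Let
$$\mu_t(s)=t\cdot\pi^X_i(s)$$
be type $t$'s interim value for bidding $s$ in $X$.

A *kernel* $\kappa$ assigns to each type $t$ a distribution $\kappa(\cdot\,|\,t)$ over surrogates $s\in T_i$. Its *load* is the vector $(f\kappa)(s)=\sum_tf(t)\kappa(s|t)$. Inequalities between kernels or vectors are entrywise. For a temperature $\tau>0$, prices $q$, and a matrix $Y$ with rows $Y_t$, define
$$\Psi_q(y)=\tau\ln\sum_s e^{(y(s)-q(s))/\tau},\qquad \sigma[Y,q](s|t)=\frac{e^{(Y_t(s)-q(s))/\tau}}{\sum_{s'}e^{(Y_t(s')-q(s'))/\tau}} .$$
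The function $\Psi_q$ is convex and 1-Lipschitz in $\ell_\infty$. Its gradient at $Y_t$ is $\sigma[Y,q](\cdot\,|\,t)$.

### 4.1 Two Tools

The first tool estimates $\mu$ with an error whose distribution reveals nothing about the type.

**Lemma 4.** *For each integer $k\ge1$ there is a distribution $\nu_k$, with second moment $O(1)$, and a procedure that uses sweeps of $X$ to output a matrix $Y$ for every bidder, such that:*

1. *for each $t$, the coordinates of $Y_t-\mu_t$ are independent with law $\nu_k$;*
2. *twins have equal rows;*
3. *for $\delta\le1$, except with probability $4N^2e^{-k\delta^2/3}$, the procedure uses at most $12k$ sweeps and every entry satisfies $|Y_t(s)-\mu_t(s)|\le\delta$.*

We call such a matrix an *estimate*. Different rows may be correlated.

The second tool says that small price increases can bring the load of a logit kernel down to roughly the load of any kernel that it dominates.

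**Lemma 5.** *Let $\gamma,\psi\in(0,1)$ and $\Gamma\ge1$, and let $\Delta\ge\max\{1,\ln(\Gamma/\psi)\}$. Suppose that a kernel $\kappa$ satisfies $\kappa\le\Gamma\,\sigma[Y,q]$. Without calling $A$, we can compute prices $q'$ with*
$$q\le q'\le q+4\tau\Delta^2/\gamma\qquad\text{and}\qquad f\sigma[Y,q']\le(1+\gamma)(f\kappa+\psi).$$

### 4.2 The Cascade

Given a failure probability $\eta\le\epsilon$, set
$$J=\lceil\log_2(1/\epsilon)\rceil,\quad \gamma=\frac{\epsilon}{J+1},\quad \psi=\frac{\gamma f_{\min}}2,\quad \Delta=\Big\lceil\ln\frac{2K}\psi\Big\rceil,$$
$$\tau=\frac{\epsilon\gamma}{4J\Delta^2},\quad\delta=\frac\tau8,\quad k=\Big\lceil\frac{3}{\delta^2}\ln\frac{4N^2(J+1)}\eta\Big\rceil,\quad \omega_r=\frac{2^{-r}}{(1+\gamma)^{J+1}} .$$
Thus $\delta=\Omega(\epsilon^2/L^4)$. With $\Gamma=2K$, Lemma 5 raises prices by at most $\epsilon/J$. The mechanism appears in Figure 1.

> **Figure 1: The cascade.** Prices and kernels are kept separately for each bidder. Each estimate is drawn once for all bidders.
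>
> 1. Compute $(X,p)$ by Corollary 3, and draw an estimate $Y^0$. Let $q^0=p$, and let $\kappa^1$ be the identity kernel. Abort unless $\kappa^1\le2K\sigma[Y^0,q^0]$.
> 2. For $r=1,\dots,J$:
>    - Apply Lemma 5 to $(Y^0,q^{r-1},\kappa^r)$, with $\Gamma=2K$, to obtain $q^r$.
>    - Then draw a fresh estimate $Y^r$. Put $\sigma^r=\sigma[Y^r,q^r]$ and $\kappa^{r+1}=2\sigma[Y^0,q^r]-\sigma^r$.
>    - Abort unless $\kappa^{r+1}\ge0$, all entries of $Y^r$ are at most 2, and $\Psi_{q^r}(Y^r_t)\ge-2\epsilon$ for all $t$.
> 3. Let $\rho=f-\sum_r\omega_r\,f\sigma^r$.
> 4. Independently for each bidder, choose round $r$ with probability $\omega_r$. If she reported $t$, draw her surrogate from $\sigma^r(\cdot\,|\,t)$. With the remaining probability choose no round, and draw her surrogate proportionally to $\rho$.
> 5. Run $X$ on the surrogates and implement its output $O$. A bidder in round $r$ who reported $t$ pays $v_i(t,O)-\Psi_{q^r}(Y^r_t)-2\epsilon$. A bidder in no round pays nothing.

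The kernel $\kappa^{r+1}$ is the plan for the remaining mass that would undo the deviation of round $r$ from its forecast $\sigma[Y^0,q^r]$. It is at most twice that forecast, so Lemma 5 applies again in the next round. The following lemma shows that Step 4 is well defined.

**Lemma 6.** *If the cascade does not abort, then $\rho\ge0$ and $\sum_s\rho(s)=1-\sum_r\omega_r\le2\epsilon$. Hence, conditionally on any outcome of Steps 1–3 that does not abort, the surrogates of truthful bidders are independent and distributed exactly as the priors.*

**Lemma 7.** *The cascade aborts with probability at most $3\eta$. Its expected revenue is at least $\alpha\,\mathrm{OPT}-O(\epsilon m)$.*

**Lemma 8.** *The cascade is IR and $O(\sqrt{K\eta})$-BIC, and it treats the reports of twins identically.*

## 5 Exact Truthfulness

### 5.1 Removing a Tiny Violation

Types that are not twins can be strictly separated with a single call to $A$. This separation outweighs any sufficiently small violation.

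**Lemma 9.** *Let $\mathcal M$ be an IR mechanism that treats twins identically and is $(\epsilon^24^{-b-2}/N^2)$-BIC. Then there is an IR, exactly BIC mechanism with revenue at least $(1-\epsilon)\mathrm{Rev}(\mathcal M)$. It either runs $\mathcal M$ or makes one call to $A$.*

### 5.2 Few Bidders and Items

The cascade needs estimates of accuracy about $\epsilon^2$. If we allow factors polynomial in $m$ and $n$, accuracy proportional to $\epsilon$ suffices, because we can cancel the errors coordinate by coordinate. We first need coordinates in which all feasible bundles are bounded.

**Lemma 10.** *With $\mathrm{poly}(m,n,1/\alpha)\ln(2/\eta)$ calls we can find, except with probability $\eta$, allocations $B^{ij}\in\mathcal F$ and linear functionals $c_{ij}$, for $j\le d_i\le n$, such that every $O\in\mathcal F$ satisfies*
$$O_i=\sum_j c_{ij}(O_i)\,B^{ij}_i\qquad\text{and}\qquad|c_{ij}(O_i)|\le4/\alpha .$$

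**Proposition 11.** *For $\eta\in(0,1/2]$ there is an IR, $O(n\eta/\alpha)$-BIC mechanism that treats twins identically and has revenue at least $\alpha\,\mathrm{OPT}-O(\epsilon+n\eta/\alpha)m$. It makes $H\epsilon^{-2}\,\mathrm{poly}(m,n,1/\alpha,\log(N/(\epsilon\eta)))$ calls.*

## 6 The Lower Bound

The parameters of this section are separate from those above. Let $\epsilon$ be below a small absolute constant, and let $k$ exceed a large constant times $\epsilon^{-2}\ln(1/\epsilon)$. Put $\delta=1/\lfloor1/(256\epsilon)\rfloor$.

**Items.** For some $r=\Theta(\log k)$, Hoeffding's inequality and a union bound provide two codes indexed by $h\in[k]$:

- vectors $g_h\in\{\pm1\}^r$ with $|g_h\cdot g_{h'}|\le r/128$ for $h\neq h'$;
- words in $[8]^r$, any two of which agree in at most $r/4$ positions.

Take four blocks of items $E^1,\dots,E^4$, each a copy of $[r]\times[8]$. Let $E^\ell_h\subset E^\ell$ be the $r$ items spelling the $h$-th word. Add *noise items* $(j,z)\in[r]\times\{\pm1\}$.

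**Types.** Both priors are uniform. Bidder 2 has types $\omega\in[k']$, where $k'=r\lfloor k/r\rfloor$. Let $j(\omega)\in[r]$ be the residue of $\omega$ modulo $r$. Bidder 1 has $3k$ types $\mathsf L_s,\mathsf C_h,\mathsf H_h$, for $s,h\in[k]$. The nonzero values per item are as follows.

| Type | Value per item |
|---|---|
| $\omega$ | $1/r$ on $E^4_\omega$ |
| $\mathsf L_s$ | $1/(2r)$ on $E^3_s$; $1/8$ on every noise item |
| $\mathsf C_h$ | $\delta/r$ on $E^2_h$ |
| $\mathsf H_h$ | $1/r$ on $E^1_h$; $3\delta/r$ on $E^2_h$; $1/(2r)$ on all of $E^3$; $(1+z\,g_h(j))/8$ on $(j,z)$ |

**Feasibility.** Draw independent uniform *pointers* $a(s)\in[k]$. Given the pointers, draw independent signs $B(s,\omega)$ with mean $16\delta\,g_{a(s)}(j(\omega))$. For every $\omega,h,s$, the following allocations are feasible. Bidder 2 receives $E^4_\omega$, and bidder 1 receives one of
$$E^1_h,\qquad E^2_h,\qquad E^3_s\cup\{(j(\omega),B(s,\omega))\}.$$
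The system $\mathcal F$ consists of these allocations and their subsets. All feasible bundles have values in $[0,1]$.

Call $h$ *pointed* if $a(s)=h$ for some $s$, and let $\chi_h$ be the indicator of this event. Define
$$e(s,h)=\frac1{8k'}\sum_\omega B(s,\omega)\,g_h(j(\omega)),\qquad \xi=\max_{s,h}\big|e(s,h)-2\delta\,\mathbf 1[a(s)=h]\big| .$$
The number $e(s,h)$ is the amount by which $\mathsf H_h$ values the bundles intended for $\mathsf L_s$ above $\mathsf L_s$'s own value. So a pointed type $\mathsf H_h$ must be left a rent of about $2\delta$.

Serving $\mathsf C_h$ earns $\delta$ and requires that same rent. It is therefore profitable exactly when $h$ is pointed. Let $\delta q_h$ be the interim value that a mechanism gives to $\mathsf C_h$, and let $\mathrm{err}=\frac1k\sum_h|q_h-\chi_h|$.

**Lemma 12.** *We have $\mathbb E\,\xi\le\delta/32$. On every instance, every $\epsilon$-BIC, $\epsilon$-IR mechanism with revenue at least $\mathrm{OPT}-2\epsilon$ satisfies $\delta\cdot\mathrm{err}\le2\xi+13\epsilon$.*

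**Lemma 13.** *There is an exact welfare oracle for these instances such that $\mathbb E[\mathrm{err}]<1/8$ requires $\Omega(k/\epsilon^2)$ calls in expectation.*

## 7 Runtime

**Counting Calls.** Apart from Lemmas 9 and 10 and one final run of $X$, every call belongs to a sweep. In the cascade, Corollary 3 and the $J+1$ estimates together use $O(\delta^{-2}L(L+\ln(1/\eta)))$ sweeps. Lemmas 8 and 9 require only $\ln(1/\eta)=O(L)$. By Lemma 1, the total is $O(HL^{10}/\epsilon^4)$ calls.

**Bit Complexity.** We allow draws from explicit rational distributions. Lemmas 2 and 10 use rational arithmetic and linear programs of polynomial size. The ascending auction of Lemma 5 takes $O(K\Delta^2/\gamma^2)$ steps.

The cascade also involves real numbers, which we handle as follows.

- Simulate each estimate to accuracy $\min\{\eta,\delta/100\}$, except with probability $\eta/(J+1)$, rounding so that $e^{Y_t(s)/\tau}$ is rational. The same rounding is applied to twins.
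- Raise each base price by at most $\delta/100$ so that $e^{-p(s)/\tau}$ is rational.
- Evaluate $\Psi$ to accuracy $\min\{\eta,\delta/100\}$.

Lemma 5 changes the weights $e^{-q(s)/\tau}$ by rational factors. So all kernels, loads and $\rho$ are computed exactly, with polynomially many bits, and Lemma 6 is unaffected. The tests in the proof of Lemma 7 have enough slack to absorb the rounding, so its failure probability remains $O(\eta)$. Since $\Psi$ is 1-Lipschitz, inequality (2) in the proof of Lemma 8 changes by $O(\eta)$.

## 8 Formal Theorem Statements

**Theorem 1.** *Under the assumptions of Section 2.1, for every $\epsilon\in(0,1/2]$ there are three IR mechanisms, each allocating within $\mathcal F$ and earning expected revenue at least $\alpha\,\mathrm{OPT}-\epsilon m$:*

- *(a) an $\epsilon$-BIC mechanism that makes $O(H\epsilon^{-2}\log(N/\epsilon)\log(1/\epsilon))$ calls to $A$;*
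- *(b) an exactly BIC mechanism that makes $O(H\epsilon^{-4}L^{10})$ calls;*
- *(c) an exactly BIC mechanism that makes $H\epsilon^{-2}\,\mathrm{poly}(m,n,1/\alpha,L)$ calls.*

*These bounds hold on every execution, and at most one call depends on the bids. Outside the calls, the running time is polynomial in the input length, $b$ and $1/\epsilon$.*

*Proof.* For (a), apply Corollary 3 and Lemma 1 with $\eta=\delta=\epsilon/6$. They fail with total probability at most $2\delta$, and utilities always lie in $[-1,1]$. Averaged over all coins, the mechanism is therefore $5\delta$-BIC and $3\delta$-IR, with revenue at least $\alpha\,\mathrm{OPT}-3\delta m$. Refund $3\delta$ to every bidder.

For (b), combine Lemmas 7–9 with the count in Section 7. For (c), apply Lemma 9 to Proposition 11 with $\ln(1/\eta)=O(L+\ln n)$. In both cases, divide $\epsilon$ by a suitable constant. ∎

Theorem 1 recovers the revenue guarantee of [CDW13a] for item values in $[0,1]$. Divide all values by $n$ and use accuracy $\alpha\epsilon/(mn)$. Part (c) then gives an exactly BIC mechanism with revenue $\alpha(\mathrm{OPT}-\epsilon)$, using $N\epsilon^{-2}\,\mathrm{poly}(m,n,1/\alpha,L)$ calls.

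For uniform priors, $H\le K\ln(2N)$. The next theorem, proved in Appendix E, gives a similar bound for all priors when items can be withheld.

**Theorem 2.** *If $\mathcal F$ is downward closed, Theorem 1 also holds with $K\ln(2N)/\epsilon$ in place of $H$.*

**Theorem 3.** *There are constants $\epsilon_0,C>0$ such that the following holds for all $\epsilon\le\epsilon_0$, $k\ge C\epsilon^{-2}\ln(1/\epsilon)$ and even $m$. There is a family of instances with $O(\log k)$ items, precision $O(\log k)$, downward-closed constraints, exact oracles, and common uniform priors on at most $3k$ types per bidder. Any mechanism that is $\epsilon$-BIC and $\epsilon$-IR and earns $\mathrm{OPT}-\epsilon m$ on all of them makes $\Omega(k/\epsilon^2)$ calls on one of them, in expectation over the bids and its coins. For $m=2$ this is $\Omega(N/\epsilon^2)$.*

*Proof.* For $m=2$, Lemma 12 gives $\mathbb E[\mathrm{err}]\le\frac1{16}+\frac{13}{256}<\frac18$, and Lemma 13 applies.

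For larger $m$, take $m/2$ independent copies on the same items, with the product of their feasibility constraints. Inequalities (3) and (4) in Appendix D hold for each copy, and they add up. So some copy has $\mathbb E[\mathrm{err}]<1/8$. Apply Lemma 13 to that copy, treating the other copies as coins. ∎

## A Omitted Proofs from Sections 2 and 3

**Proof of Lemma 1.** If $H=N$, make one independent call for each pair $(i,s)$.

Otherwise, run $X$ on independent profiles from the prior, in blocks of $\lceil H\rceil$, until every pair $(i,s)$ has appeared. Let $O^{i,s}$ be the output at the first appearance of $(i,s)$. Condition on the sequence of bidder $i$'s types. Her first appearances then occur at distinct, fixed positions, where the other types and the coins are independent. So this is a sweep.

Each block contains all pairs with probability at least $1-Ne^{-f_{\min}H}=1/2$. By Hoeffding's inequality, $\lceil4S+8\ln(1/\eta)\rceil$ blocks finish $S$ sweeps except with probability $\eta$. ∎

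**Proof of Lemma 2.** We use the following guarantee for multiplicative weights [AHK12]. For adaptively chosen vectors $\hat g^1,\dots,\hat g^R\in[-\Lambda,\Lambda]^M$, the method produces distributions $\lambda^r$ on $[M]$, each before seeing $\hat g^r$, such that
$$\max_c\frac1R\sum_r\hat g^r_c\ \le\ \frac1R\sum_r\lambda^r\cdot\hat g^r+O\big(\Lambda\sqrt{\ln M/R}\big).$$

Fix a target $\theta\in[0,1]$, and let $C_\theta=\{u\in C:\mathrm{rev}(u)\ge\theta\}$. Reject $\theta$ if $C_\theta$ is empty. In round $r$, write
$$\lambda^r\cdot g(u,\pi)=\ell(u)-\sum_{i,s}w_i(s)\cdot\pi_i(s),$$
where $\ell$ is affine. Let $u^r$ be a vertex of $C_\theta$ minimizing $\ell$. Let $X^r$ be the virtual implementation with $\varphi_i(s)=w_i(s)/f_i(s)$.

The sum $w\cdot\pi$ is the expected virtual welfare of a rule with reduced form $\pi$. Applying the guarantee of $A$ on each profile gives $w\cdot\pi^{X^r}\ge\alpha\,w\cdot\pi^*$. So if $\theta\le\mathrm{rev}(u^*)$, then
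$$\lambda^r\cdot g(u^r,\pi^{X^r})\le\lambda^r\cdot g(u^*,\alpha\pi^*)\le0 .$$
One sweep of $X^r$ gives an unbiased estimate $\hat\pi^r$ of $\pi^{X^r}$. Put $\hat g^r=g(u^r,\hat\pi^r)$.

Choose $R=O(\Lambda^2\delta^{-2}\log(M/(\delta\eta)))$ so that the regret term is at most $\delta/4$. By Azuma's inequality we may also assume, except with probability $\delta\eta/2$, that the averages of $\hat g^r_c$ and of $\lambda^r\cdot\hat g^r$ are within $\delta/4$ of the averages of their conditional means.

Accept $\theta$ if $\max_c\frac1R\sum_r\hat g^r_c\le\delta/2$. Then every $\theta\le\mathrm{rev}(u^*)$ is accepted. For any accepted $\theta$, the average $u$ of the $u^r$ and the uniform mixture $X$ of the $X^r$ satisfy $g(u,\pi^X)\le\delta$. Binary search over multiples of $\delta$ finds an accepted $\theta\ge\mathrm{rev}(u^*)-\delta$. ∎

## B Omitted Proofs from Section 4

**Proof of Lemma 4.** Fix $i$ and $s$. Successive sweeps give independent copies of $O^{i,s}$. Run a sequence of independent *trials*. In each trial draw $P\sim\mathrm{Poisson}(1)$, a uniform $U\in[0,1]$, and an exponential duration of mean 1. Then take $P$ fresh copies of $O^{i,s}$. The trial *succeeds for $t$* if $U$ is at most the product of $t$'s values for these copies, where the empty product is 1.

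The success probability is $\mathbb E[\mu_t(s)^P]=e^{\mu_t(s)-1}$. So the successes for $t$ form a Poisson process of that rate. The time $D_t$ of the $k$-th success therefore equals $e^{1-\mu_t(s)}G$, where $G\sim\mathrm{Gamma}(k,1)$. Define
$$Y_t(s)=1+\ln(k/D_t)=\mu_t(s)+\ln(k/G).$$
Let $\nu_k$ be the law of $\ln(k/G)$. Its second moment is bounded uniformly in $k$.

Different $s$ use independent allocations and independent trials, which proves (1). All types share the same trials, which proves (2).

For (3), the Chernoff bounds for $G$ give
$$\Pr[|\ln(k/G)|>\delta]\le e^{-k(e^\delta-1-\delta)}+e^{-k(e^{-\delta}-1+\delta)}\le2e^{-k\delta^2/3}.$$
A trial with $P=0$ succeeds for every type. Except with probability $2e^{-k/3}$, the first $6k$ trials include $k$ such trials and use at most $12k$ copies. A union bound over at most $N$ columns and $N^2$ entries finishes the proof. ∎

**Proof of Lemma 5.** Let $c=f\kappa+\psi$ and $\sigma=\sigma[Y,q]$. Maintain prices $q'=q+\tau x$, starting from $x=0$, and write $\sigma'=\sigma[Y,q']$. While some $s$ has $(f\sigma')(s)>(1+\gamma)c(s)$, multiply $e^{-x(s)}$ by $1-\gamma/4$.

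Such a step leaves at least a $1-\gamma/4$ fraction of the load of $s$, and it lowers no other load. Hence at all times
$$x(s)>0\ \Longrightarrow\ (f\sigma')(s)\ge(1+\gamma/2)\,c(s).\tag{1}$$

Let $S_j=\{s:x(s)>j\Delta\}$, with complement $\bar S_j$. Since $\sigma'(s|t)$ is proportional to $\sigma(s|t)e^{-x(s)}$, we have $\sigma'(S_{j+1}|t)\,\sigma(\bar S_j|t)\le e^{-\Delta}$. Using $\kappa\le\Gamma\sigma$,
$$\sigma'(S_{j+1}|t)\ \le\ \kappa(S_j|t)+\kappa(\bar S_j|t)\,\sigma'(S_{j+1}|t)\ \le\ \kappa(S_j|t)+\psi .$$
Average over $t$ and apply (1). For nonempty $S_j$ with $j\ge0$, this gives
$$(f\sigma')(S_{j+1})\le c(S_j)\le\frac{(f\sigma')(S_j)}{1+\gamma/2}.$$
A nonempty $S_j$ thus has load between $\psi$ and $(1+\gamma/2)^{-j}$, which forces $j\le3\Delta/\gamma$. So $x\le4\Delta^2/\gamma$ throughout. Each step raises a coordinate of $x$ by at least $\gamma/4$, so the process stops within $16K\Delta^2/\gamma^2$ steps. ∎

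**Proof of Lemma 6.** Let $V_r=\sum_{j<r}2^{-j}f\sigma^j+2^{1-r}f\kappa^r$, so that $V_1=f$. We have $\sigma^r+\kappa^{r+1}=2\sigma[Y^0,q^r]$. By Lemma 5,
$$V_{r+1}=\sum_{j<r}2^{-j}f\sigma^j+2^{1-r}f\sigma[Y^0,q^r]\ \le\ (1+\gamma)\big(V_r+2^{1-r}\psi\big).$$
Hence $V_{J+1}\le(1+\gamma)^J(f+2\psi)\le(1+\gamma)^{J+1}f$. As $\kappa^{J+1}\ge0$, it follows that $\sum_r\omega_rf\sigma^r\le f$.

The total mass of $\rho$ is $1-\sum_r\omega_r\le(J+1)\gamma+2^{-J}\le2\epsilon$. A truthful bidder's surrogate has law $\sum_r\omega_rf\sigma^r+\rho=f$. Given Steps 1–3, it depends only on her own type and on coins used for her alone. ∎

**Proof of Lemma 7.** Except with probability $3\eta$, Corollary 3 succeeds, all estimates are $\delta$-accurate, and the call budget is respected. Assume this. We check that every test passes.

- Since $(X,p)$ is $\delta$-BIC, $Y^0_t(s)-p(s)\le Y^0_t(t)-p(t)+3\delta$. So $\sigma[Y^0,p](t|t)\ge e^{-3/8}/K>1/(2K)$.
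- Since $Y^r$ and $Y^0$ differ by at most $2\delta$ entrywise, $\sigma^r\le e^{1/2}\sigma[Y^0,q^r]$. So $\kappa^{r+1}\ge0$. Also $Y^r\le1+\delta<2$.
- Since $q^r\le p+\epsilon$ and $(X,p)$ is $\delta$-IR, $\Psi_{q^r}(Y^r_t)\ge Y^r_t(t)-q^r(t)\ge-2\delta-\epsilon>-2\epsilon$.

For the revenue, write $\sigma=\sigma^r(\cdot\,|\,t)$. The number $\Psi_{q^r}(Y_t^r)$ equals $\sigma\cdot(Y^r_t-q^r)$ plus $\tau$ times the entropy of $\sigma$. It is therefore at most $\sigma\cdot(\mu_t-p)+\delta+\tau\ln K$.

By Lemma 6, the expected payment of type $t$ in round $r$ is $\sigma\cdot\mu_t-\Psi_{q^r}(Y^r_t)-2\epsilon$, which is at least $\sigma\cdot p-4\epsilon$. So each bidder pays at least $(f-\rho)\cdot p-4\epsilon\ge f\cdot p-6\epsilon$ in expectation.

Outside the event that we assumed, the tests keep every payment above $-4$. The loss there is $O(\eta m)=O(\epsilon m)$. ∎

**Proof of Lemma 8.** A truthful bidder in round $r$ has utility $\Psi_{q^r}(Y^r_t)+2\epsilon\ge0$. A bidder in no round pays nothing. So the cascade is IR. Twins have equal rows and equal values, so their reports are treated identically.

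For the analysis only, extend the process past an abort. Ignore the call budget, and after a failed test freeze the prices and keep drawing estimates. (If no rule $X$ was found, use the rule that always outputs $\emptyset$.) Let $\mathcal E$ be the event that the actual cascade does not abort, and let $Z^r_t=Y^r_t-\mu_t$.

Suppose that type $t$ reports $t'$. Condition on an outcome of Steps 1–3 in $\mathcal E$. By Lemma 6, her value for surrogate $s$ is exactly $\mu_t(s)$. If no round is chosen, her report has no effect. If round $r$ is chosen, her gain is
$$\sigma^r(\cdot\,|\,t')\cdot(\mu_t-\mu_{t'})+\Psi_{q^r}(Y^r_{t'})-\Psi_{q^r}(Y^r_t).$$
By convexity of $\Psi_{q^r}$, this is at most
$$W_r:=\Psi_{q^r}(\mu_t+Z^r_{t'})-\Psi_{q^r}(\mu_t+Z^r_t).\tag{2}$$

The prices $q^r$ are fixed before $Y^r$ is drawn. Given the past, $Z^r_t$ and $Z^r_{t'}$ have the same law by Lemma 4. Hence $\mathbb E W_r=0$. Also $|W_r|\le\|Z^r_t\|_\infty+\|Z^r_{t'}\|_\infty$, so $\mathbb EW_r^2=O(K)$.

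Put $W=\sum_r\omega_rW_r$. By Cauchy–Schwarz and Lemma 7, the expected gain is at most
$$\mathbb E[W\mathbf 1_{\mathcal E}]=-\mathbb E[W\mathbf 1_{\bar{\mathcal E}}]=O(\sqrt{K\eta}).\qquad∎$$

## C Omitted Proofs from Section 5

**Proof of Lemma 9.** With probability $1-\epsilon$, run $\mathcal M$. Otherwise run the following side auction, where $h=2^{-b-2}$.

Choose a uniform triple $(i,t,t')$ with $t,t'\in T_i$. Call $A$ with weights $t-t'$ for bidder $i$ and zero for the others, obtaining $O$. Draw a price uniformly from $\{h,2h,\dots,1\}$. If bidder $i$'s reported value for $O$ is at least the price, implement $O$ and charge her the price. Otherwise implement $\emptyset$.

The side auction is truthful and IR for every outcome of its coins, and its payments are nonnegative.

Suppose $t$ and $t'$ are not twins. In one of the two orders, the difference of their values has a positive maximum over $\mathcal F$. The expected difference on the output of $A$ is at least $\alpha$ times that maximum. So the difference is positive with probability at least $\alpha$, and it is then at least $4h$.

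In that case some possible price lies between the two values, at distance at least $h$ from both. At that price, either type loses at least $h$ by reporting the other. There are at most $N^2$ triples, so the misreport loses at least $\alpha h^2/N^2$ in expectation.

Since $\alpha\ge\epsilon$, the weighted loss $\epsilon\alpha h^2/N^2$ covers any gain in $\mathcal M$. Reporting a twin changes nothing in either auction. ∎

**Proof of Lemma 10.** The output of $A$ never exceeds the optimum. So if the optimum is positive, the output reaches $\alpha/2$ times the optimum with probability at least $\alpha/2$. Repeat every query below $O(\alpha^{-1}\log(mn/\eta))$ times and keep the best answer. Except with probability $\eta$, all answers are then $\alpha/2$-approximate.

Fix $i$ and give the other bidders weight zero. First grow a basis of feasible bundles. Query both signs of each vector in a basis of the orthogonal complement of the current span. If some feasible bundle lies outside the span, one of the answers does too, and we add it.

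Next let $c_{ij}$ be the coordinate functionals of the basis, extended linearly to $\mathbb R^n$, and query $\pm c_{ij}$. If an answer $O$ has $|c_{ij}(O_i)|>2$, replace $B^{ij}$ by $O$. This doubles the volume spanned by the basis. For linearly independent 0/1 vectors that volume lies between $1$ and $n^{n/2}$, so there are $O(n\log(2n))$ replacements. When no replacement is found, $|c_{ij}|\le4/\alpha$ on all feasible bundles. We abort if these bounds on the number of steps are exceeded. ∎

**Proof of Proposition 11.** Apply Lemma 10, and put $\Lambda=4/\alpha$ and $\delta=\epsilon/(4mn)$. Let $C$ be the polytope of pairs $(x,p)$, with $x_{ij}(s)\in[-\Lambda,\Lambda]$ and $p\in[0,1]^N$, that satisfy the BIC and IR constraints exactly for the interim values
$$\bar v_i(t,s)=\sum_jx_{ij}(s)\,v_i(t,B^{ij}).$$

Apply Lemma 2 with the constraints $\pm(x_{ij}(s)-c_{ij}(\pi_i(s)))\le0$, which are bounded by $2\Lambda$. The point $u^*$ consists of the coordinates of $\alpha\pi^*$ and the prices $\alpha p^*$. We obtain $X$ and $(x,p)\in C$ with $|x_{ij}(s)-c_{ij}(\pi^X_i(s))|\le\delta$, and with revenue at least $\alpha\,\mathrm{OPT}-\delta m$.

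Average $O(\Lambda^2\delta^{-2}\log(nN/\eta))$ fresh sweeps of $X$ to obtain an unbiased estimate $\hat\pi$ of $\pi^X$. Put $e_{ij}(s)=x_{ij}(s)-c_{ij}(\hat\pi_i(s))$. Except with probability $\eta$, all $|e_{ij}(s)|\le2\delta$.

Group each bidder's types by their values for the allocations $B^{ij}$. Twins always lie in the same group. The mechanism replaces each report by a type $s_i$ drawn from the prior conditioned on the report's group, and charges $(1-\epsilon)p_i(s_i)$. With probability $1-\epsilon$ it runs $X$ on these types. Otherwise it picks $(i,j)\in[m]\times[n]$ uniformly. If $j\le d_i$, it implements $B^{ij}$ with probability
$$\tfrac12+(1-\epsilon)\,mn\,e_{ij}(s_i)/\epsilon,$$
clipped to $[0,1]$. In the remaining cases it implements $\emptyset$.

Condition on the success of Lemmas 10 and 2, and ignore the clipping of bidder $i$'s own probabilities for the moment. If her type is $t$ and $s_i=s$, her interim value is
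$$(1-\epsilon)\sum_j\big(c_{ij}(\pi_i^X(s))+e_{ij}(s)\big)\,v_i(t,B^{ij})+\beta_i(t).$$
Here $\beta_i(t)\ge0$ comes from the terms $\frac12$ and from the other bidders' pairs, and it does not depend on $s$. Averaging over the fresh sweeps turns the first term into exactly $(1-\epsilon)\bar v_i(t,s)$.

These values and the prices satisfy BIC and IR, because $(x,p)\in C$. Types in one group have the same function $\bar v_i(t,\cdot)$, so they are indifferent among one another's reports. The random replacement therefore preserves incentives, as well as the distribution of the bids.

Clipping and all failures have total probability $O(\eta)$, and change utilities by $O(n\Lambda)$ when they occur. A fixed refund of $O(n\Lambda\eta)$ restores IR. The number of calls follows from Lemmas 1, 2 and 10. ∎

## D Omitted Proofs from Section 6

**Proof of Lemma 12.** Given the pointers, $e(s,h)$ has mean $2\delta\,g_{a(s)}\cdot g_h/r$. The maximal form of Hoeffding's inequality and our assumption on $k$ give
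$$\mathbb E\xi\le\frac{\delta}{64}+\frac18\sqrt{\frac{2\ln(2k^2)}{k'}}\le\frac\delta{32}.$$
Now fix an instance and let $P=\sum_h\chi_h$. Note that $\xi\le\frac18+2\delta$.

*A good mechanism.* Sell $E^4_\omega$ to bidder 2 at price 1, and serve bidder 1 as follows.

- $\mathsf L_s$ receives $E^3_s$ and the feasible noise item, at price $5/8$.
- $\mathsf C_h$ receives $E^2_h$ at price $\delta$ if $h$ is pointed. Otherwise she receives and pays nothing.
- $\mathsf H_h$ receives $E^1_h$ at price $1-\xi-2\delta\chi_h$.

Type $\mathsf H_h$ has utility $\xi+2\delta\chi_h$. She would get $e(s,h)$ by reporting $\mathsf L_s$, and $2\delta\chi_h$ by reporting $\mathsf C_h$. Neither is larger. Every other misreport, by any type, gives utility at most zero, because distinct words share at most a quarter of their items. So the mechanism is BIC and IR, and
$$3k\cdot\mathrm{OPT}\ \ge\ \tfrac{37}8k-\delta P-k\xi.\tag{3}$$

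*An arbitrary mechanism.* For a type $t$ of bidder 1, let $u(t)$ be her interim utility, and let $W(t)$ be the expected welfare of both bidders given $t$. Since bidder 2 has utility at least $-\epsilon$,
$$3k\cdot\mathrm{Rev}\le\sum_t\big(W(t)-u(t)\big)+3k\epsilon .$$
We have $W(\mathsf H_h)\le2$, $W(\mathsf C_h)\le1+\delta q_h$ and $W(\mathsf L_s)\le13/8$. Also $u(\mathsf L_s),u(\mathsf C_h)\ge-\epsilon$.

Suppose $h$ is not pointed. Type $\mathsf H_h$ values every bundle at least three times as much as $\mathsf C_h$ does. The constraint against reporting $\mathsf C_h$ gives $u(\mathsf H_h)\ge2\delta q_h-2\epsilon$.

Suppose $h$ is pointed, and choose $s$ with $a(s)=h$. Distinct $h$ give distinct $s$. The constraint against reporting $\mathsf L_s$ gives
$$W(\mathsf L_s)-u(\mathsf H_h)\le\mathbb E\big[2v_1(\mathsf L_s,O)-v_1(\mathsf H_h,O)+v_2(\omega,O)\big]+2\epsilon,$$
where $O$ is the allocation on bids $(\mathsf L_s,\omega)$.

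We maximize the bracket over $O\in\mathcal F$ for fixed $\omega$. On the maximal allocation indexed by $(s,\omega)$, every item contributes nonnegatively, and the total is
$$\tfrac32+\tfrac18\big(1-B(s,\omega)\,g_h(j(\omega))\big)\ \ge\ \tfrac32 .$$
The subsets of the other maximal allocations do worse:

- those indexed by $(s',\omega)$ with $s'\ne s$ give at most $1+\frac18+\frac14$;
- those indexed by $(s',\omega')$ with $\omega'\neq\omega$ give at most $\frac14+\frac12+\frac14$;
- those using $E^1$ or $E^2$ give at most 1.

So the expectation is at most $\frac{13}8-e(s,h)\le\frac{13}8-2\delta+\xi$. Adding all of these bounds,
$$3k\cdot\mathrm{Rev}\ \le\ \tfrac{37}8k-\delta P-\delta k\cdot\mathrm{err}+k\xi+7k\epsilon.\tag{4}$$
Combining (3) and (4) with $\mathrm{Rev}\ge\mathrm{OPT}-2\epsilon$ proves the lemma. ∎

**Proof of Lemma 13.** Given a query, list all *candidate* maximal allocations, including both possible signs for each $(s,\omega)$. Sort them by the sum of their positive weights, breaking ties in a fixed order. The oracle returns the positive-weight part of the first candidate that is truly present. This maximizes welfare exactly.

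The oracle can be simulated by walking down the list and *probing* $B(s,\omega)$ when that sign is needed and not yet known. Given the pointers and the past, each new probe ends the call with probability at least $(1-16\delta)/2\ge1/3$. So the expected number of probes is at most three times the expected number of calls.

Let $Q$ be the expected number of calls, and let $Q_h$ be the same expectation given the bid $\mathsf C_h$. Then $\frac1k\sum_hQ_h\le3Q$.

Fix $h$, and consider the transcript of bids, coins and probes when bidder 1 bids $\mathsf C_h$. Let $\mathbb P_0$ be its law given that no pointer equals $h$. Let $\mathbb P_1$ be its law given that exactly one does. Both conditioning events have probability at least $1/4$. The value given to $\mathsf C_h$, divided by $\delta$, is a $[0,1]$-valued function of the transcript. Hence
$$\mathbb E|q_h-\chi_h|\ \ge\ \tfrac14\big(1-d_{TV}(\mathbb P_0,\mathbb P_1)\big).$$

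To obtain $\mathbb P_1$, draw the pointers as for $\mathbb P_0$ and then reset $a(s^*)=h$ for a uniform $s^*$. Given the original pointers and $s^*$, only the probes of signs $B(s^*,\cdot)$ change their distribution. Each contributes $O(\delta^2)$ to the Kullback–Leibler divergence.

Under $\mathbb P_0$ the expected number of probes is at most $12Q_h$, and $s^*$ is independent of them. By convexity and the chain rule,
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)=O(\delta^2Q_h/k).$$
Pinsker's and Jensen's inequalities now give
$$\mathbb E[\mathrm{err}]\ \ge\ \tfrac14-O\big(\delta\sqrt{Q/k}\big).$$
So $\mathbb E[\mathrm{err}]<1/8$ requires $Q=\Omega(k/\delta^2)=\Omega(k/\epsilon^2)$. ∎

## E Proof of Theorem 2

Let $f_i'=(1-\epsilon)f_i+\epsilon/|T_i|$. The smallest probability of $f'$ is at least $\epsilon/K$, and $b$ remains a valid precision. Apply Theorem 1 to $f'$.

To run the resulting mechanism on the true prior, independently replace each bidder's report by a uniform type with probability $\epsilon$, and in that case charge her nothing. The bids then follow $f'$, so the incentive guarantee and IR are preserved. Interim prices are at most 1 by IR, so the revenue falls by at most $\epsilon m$. After rescaling $\epsilon$, it remains to show that $\mathrm{OPT}(f')\ge(1-\epsilon)\mathrm{OPT}(f)$.

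Fix a bidder, and let $U(t,s)=t\cdot\pi_i^*(s)-p^*_i(s)$. Maximize $\sum_{t,s}U(t,s)\,x(t,s)$ over $x\ge0$ with row sums at most $f'(t)$ and column sums at most $f(s)$. Among the optimal solutions, choose one with maximum trace.

Every column $s$ then has sum at least $(1-\epsilon)f(s)$. Otherwise column $s$ has spare capacity and $x(s,s)<f'(s)$. We could then move to $(s,s)$ some mass of row $s$ that is unassigned or assigned elsewhere. This increases the trace. It does not decrease the objective, because $U(s,s)\ge\max\{0,\max_{s'}U(s,s')\}$.

Let $z\ge0$ be optimal dual prices for the columns. Map a report $t$ to surrogate $s$ with probability $x(t,s)/f'(t)$, and charge $p_i^*(s)+z(s)$. With the remaining probability, draw a surrogate from the unused column mass, charge nothing, and withhold the bidder's items. Withholding is feasible because $\mathcal F$ is downward closed. Run the optimal allocation rule for $f$ on the surrogates, which are distributed as $f$.

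By complementary slackness, each type receives only options that maximize $U(t,s)-z(s)$, with withholding counted as an option of utility zero. So this mechanism is BIC and IR under $f'$. Since $p^*,z\ge0$, its revenue is at least $(1-\epsilon)\mathrm{OPT}(f)$. ∎
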